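# Worst-Case Influence of One Sample on the Density Difference Statistic: A Dimension Transition for Gaussian Kernel Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how strongly one sample can affect the least squares density difference (LSDD) statistic when its $k$ Gaussian kernels share one width and may be centered anywhere in $\mathbb R^d$. The answer is governed by the worst-case leverage of the kernel model. Without regularization, this quantity has order $\sqrt k$ on the line, as follows from known results. We prove that it has order $k$ in every dimension $d\ge3$, with constants independent of $d$. In the plane it lies between orders $k/\log^4(2k)$ and $k$. For fixed $d\ge3$ and a normalized regularizer $0<\tau\le k$, the order is $\min\{k,(1+\log(k/\tau))^{d/2}\}$. The lower bounds come from centers placed on random analytic arcs. We also show that the leverage determines, up to absolute factors, the smallest threshold that keeps the false positive rate of a single test below a level $\mu\le1/11$ for all densities and all fixed centers.**

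***Index Terms*—Change detection, Gaussian kernel model, least squares density difference (LSDD), leverage, Nikolskii inequality.**

## I. Introduction

A change detection test that watches a datastream should react to a change in distribution rather than to one unusual observation. The effect of a single sample on the test statistic is therefore a basic design quantity. It also controls the false positive (FP) rate when nothing is known about the probability density function (pdf) of the data.

The LSDD method [1] fits the difference of two pdfs with $k$ Gaussian kernels. Bu, Zhao, and Alippi [2] make it incremental by freezing the kernel centers. In their Appendix C, they bound the effect of replacing one of the $m$ samples in a window by
$$\frac{2k(2mk+1)}{m^2\lambda},$$
where $\lambda$ is the regularizer. This bound holds for all centers, but it diverges as $\lambda\to0$. The divergence looks plausible, since the statistic inverts a Gram matrix that can be arbitrarily close to singular. Later work calibrates thresholds by simulation [3]. Distribution-free thresholds are available for the maximum mean discrepancy [4], whose kernel is bounded from the outset. We ask the following question: *how much can one sample weigh in the LSDD statistic under the worst placement of the centers?*

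For $\lambda=0$, this amounts to finding the largest ratio $\sup f^2/\int f^2$ over linear combinations $f$ of $k$ shifted Gaussians, that is, to a Nikolskii inequality. On the line, Erdélyi's Bernstein inequality [5] bounds the ratio by $O(\sqrt k)$. Using it in each coordinate gives $O(k^{d/2})$. Borwein and Erdélyi [6] treat general shift invariant spaces on the line. Erdélyi, Musco, and Musco [7, Claim 15] obtain order $k$ on the line when the centers may be complex.

With real centers, the familiar examples give only order $\sqrt k$ in any fixed dimension. They include grids that collapse to a point, whose span tends to the Hermite functions up to a given total degree (see [8] for bounds on that space). They also include collinear clusters, recently used to disprove multivariate Bernstein inequalities [9]. We know of no earlier lower bound that grows faster than $\sqrt k$ in a fixed dimension.

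We show that these examples are far from extremal as soon as $d\ge2$. The contributions are the following.

1) The worst-case leverage is at most $k$ in every dimension, even for $\lambda=0$. For $\lambda=0$ this order is attained for all $d\ge3$, and up to a factor $\log^4(2k)$ for $d=2$.
2) The joint order in $k$ and $\lambda$ is found for every fixed $d\ne2$, provided that the normalized regularizer is at most $k$.
3) The leverage is shown to determine both the effect of one sample and the best distribution-free threshold for a single test.

The lower bound is the main result, and several of its ingredients are classical. Analytic functions with space-filling boundary values go back to Salem and Zygmund [10]. The second moment method for the range of a Gaussian process is standard [11]. For the upper bounds, we adapt the low-rank structure of superpositions of coherent states [12], [13], and a frequency cutoff of the kind used for ridge leverage scores [14].

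Section II defines the statistic and its leverage. Section III states the results, and Section IV describes the unfavorable centers. Section V concludes the paper. The proofs are in the appendices.

## II. LSDD Statistic and Its Leverage

Fix a width $\sigma>0$ and centers $c_1,\dots,c_k\in\mathbb R^d$, with repetitions allowed. Define
$$v_j(x)=e^{-|x-c_j|^2/(2\sigma^2)},\qquad G_{jl}=e^{-|c_j-c_l|^2/(4\sigma^2)},\qquad V=(\pi\sigma^2)^{d/2}.$$
The Gram matrix of the kernels in $L^2(\mathbb R^d)$ is $H=VG$. Let $\hat h$ be the average of $v$ over a reference window $Z_p$ of size $n$, minus its average over a test window $Z_q$ of size $m$. The statistic of [2] is
$$\hat D^2_\lambda=\hat h^TH_\lambda^{-1}\hat h,\qquad H_\lambda^{-1}=(H+2\lambda I)(H+\lambda I)^{-2}.\tag{1}$$
We allow $\lambda=0$, in which case inverses are Moore–Penrose inverses.

Let $\tau=\lambda/V$ be the normalized regularizer, and write $f_\theta=\theta^Tv$. The *leverage* at $x$ is
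$$\ell(x)=v(x)^T(G+\tau I)^{-1}v(x)=\sup_\theta\frac{f_\theta(x)^2}{V^{-1}\int f_\theta^2+\tau|\theta|^2},\tag{2}$$
where the supremum runs over $\theta\in\mathbb R^k$ with nonzero denominator. Comparing eigenvalues in (1) gives
$$\ell(x)\le V\,v(x)^TH_\lambda^{-1}v(x)\le2\ell(x).\tag{3}$$

Our object of study is the *worst-case leverage*
$$\Lambda_d(k,\tau)=\sup_{c_1,\dots,c_k,\,x\in\mathbb R^d}\ell(x).$$
By scaling, it does not depend on $\sigma$. It is nonincreasing in $\tau$. It is nondecreasing in $d$, because embedding $x$ and the centers in a larger space changes neither $v(x)$ nor $G$.

Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive factors that depend only on $d$.

## III. Theoretical Results

### A. Order of the Worst-Case Leverage

*Theorem 1:* Let $k\ge1$ and $0\le\tau\le k$. Put $L=1+\log(k/\tau)$, with $L=\infty$ when $\tau=0$.

1) On the line,
$$\Lambda_1(k,\tau)\asymp\sqrt{\min\{k,L\}}.$$
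2) In the plane,
$$\min\Big\{\frac{k}{\log^4(2k)},\,L\Big\}\lesssim\Lambda_2(k,\tau)\lesssim\min\{k,L\}.$$
3) For $d\ge3$,
$$\Lambda_d(k,\tau)\asymp\min\{k,L^{d/2}\}.$$
4) For every $d$, $\Lambda_d(k,\tau)\le k$. There is an absolute constant $C_0$ such that $\Lambda_d(k,0)\ge k/C_0$ for all $d\ge3$. Moreover, $\Lambda_d(k,0)\ge k/2$ whenever $d\ge k-2\ge1$.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

In particular, every linear combination $f$ of $k$ Gaussians of width $\sigma$ satisfies
$$\sup_x|f(x)|\le\sqrt k\,(\pi\sigma^2)^{-d/4}\Big(\int f^2\Big)^{1/2}.\tag{4}$$
The factor $\sqrt k$ has the optimal order for $d\ge3$, and the optimal exponent for $d=2$. On the line, the optimal order is $k^{1/4}$.

Thus a nearly singular Gram matrix cannot make the leverage arbitrarily large. For fixed $d\ge3$, regularization lowers the order of the worst case exactly when $L$ is of smaller order than $k^{2/d}$.

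### B. Influence on the Change Detection Test

For $0<\mu<1$, let $T^*_\mu$ be the infimum of the thresholds $T$ such that
$$\Pr(\hat D^2_\lambda>T)\le\mu$$
for every fixed choice of $k$ centers and every pdf, when all $n+m$ samples are drawn independently from that pdf. The parameters $d,k,\sigma,\lambda,n,m$ are held fixed. Here $\mu$ is the FP rate of one test, not of a whole monitoring run.

*Theorem 2:* Let $\lambda\ge0$, $\Lambda=\Lambda_d(k,\lambda/V)$, and $s_{n,m}=1/n+1/m$.

1) The supremum, over centers and data, of the change in $\hat D^2_\lambda$ caused by replacing one sample of $Z_q$ lies between $\Lambda/(Vm)$ and $16\Lambda/(Vm)$. The same holds for $Z_p$, with $n$ in place of $m$.
2) For $0<\mu<1$,
$$T^*_\mu\le\frac{2\Lambda}{V}\,s_{n,m}\Big(1+\sqrt{2\log(1/\mu)}\Big)^2.\tag{5}$$
3) For $0<\mu\le1/11$, $T^*_\mu$ lies between two positive absolute multiples of
$$\frac{\Lambda}{V}\min\{1,\ s_{n,m}\log(1/\mu)\}.$$

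The proof is given in Appendix C. The argument for (5) is the usual bounded difference argument [4], [15]. The new information is the size of $\Lambda$.

Replacing $\Lambda$ by $k$ in (5) gives an explicit threshold that is valid for every $\lambda\ge0$. It also applies when the centers and $\sigma$ are chosen from a training set independent of both windows. The lower bounds concern the worst centers and the worst pdf, so a threshold calibrated to a particular stream can be much smaller.

## IV. Placing the Centers on Random Analytic Arcs

We take $\sigma=1$ from now on. A Gaussian with an imaginary center is, up to a constant, the wave packet $e^{-|x|^2/2+\mathrm ib\cdot x}$. If the model nearly contains these packets for a large set of frequencies $b$, then its leverage must be large near the origin.

To obtain many such packets, we place the centers on the real part of a complex curve $\gamma$. Analytic extrapolation then reaches complex points of the same curve. We need many of these points to have bounded real parts and well separated imaginary parts.

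Let $R=2^J$ with an integer $J\ge0$. For $0\le j\le J$, put
$$\epsilon_j=\begin{cases}\dfrac1{32(J+1-j)^2},&d=1,\\[2mm]\dfrac1{16(J+1)},&d=2,\\[2mm]\dfrac1{32(j+1)^2},&d\ge3.\end{cases}$$
In all cases $\sum_j\epsilon_j\le1/16$. Define a family of intervals $\mathcal I_\alpha=[a_\alpha-w_\alpha,a_\alpha+w_\alpha]$ as follows.

- For each level $j$ and each multiple $a$ of $2^j$ in $[R,2R]$, include the interval with midpoint $a$ and half-width $\epsilon_j2^j$.
- Include the interval $[3R,5R]$, whose half-width is $R$.

With independent standard Gaussian vectors $\xi_\alpha\in\mathbb R^d$, set
$$X(s)=\sum_\alpha\sqrt{w_\alpha}\,\xi_\alpha\mathbf 1_{\mathcal I_\alpha}(|s|),\qquad\gamma(t)=\frac1{\pi\mathrm i}\int_{\mathbb R}\frac{X(s)}{s-t}\,ds\quad(\operatorname{Im}t>0).\tag{6}$$
The map $\gamma$ is holomorphic, and $\operatorname{Re}\gamma$ is the Poisson integral of $X$. Since $X$ is even, $\gamma$ is real on the imaginary axis.

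**Algorithm 1** Placement of the Centers

1. **Input:** $R=2^J$, a number of arcs $M\ge1$, and a multiplicity $r\ge1$.
2. Set $\Gamma=36d$, $A=6\Gamma+30$, and $N=AR$.
3. Set $t_l=\mathrm iR(2N+l)/(2N-l)$ for $l=1,\dots,N$.
4. Draw $M$ independent copies of the curve (6).
5. **Output:** the real points $\gamma(t_l)$ of every copy, each repeated $r$ times.

The performance of this placement depends on the sum
$$S=\sum_{j=0}^J2^{j(1-d/2)}\epsilon_j^{-3d/2}\lesssim\begin{cases}\sqrt R,&d=1,\\\log^4(2R),&d=2,\\1,&d\ge3.\end{cases}\tag{7}$$

*Proposition 1:* Suppose that $MNr\le k$ and $0<\tau\le re^{-6N}$. With probability at least $1/3$, the output of Algorithm 1, completed arbitrarily to $k$ centers, satisfies
$$\sup_x\ell(x)\gtrsim\min\{MR/S,\ R^{d/2}\}.$$

The proof is given in Appendix B. The sum $S$ bounds how often a curve returns to a frequency that it has already visited. Its dependence on $d$ parallels the recurrence and transience of a random walk, and it produces the three cases of Theorem 1.

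## V. Conclusion

We have shown that, without regularization, the worst-case leverage of $k$ Gaussians of equal width has order $k$ in all dimensions $d\ge3$, against $\sqrt k$ on the line. For $\tau\le k$ and $d\ne2$, we have also found its order as a function of the regularizer. The same quantity determines the effect of one sample on the LSDD statistic and the best distribution-free threshold for one test.

In the plane, our bounds match when $L\le k/\log^4(2k)$, but in general they leave a gap of up to $\log^4(2k)$. We do not know whether $\Lambda_2(k,0)=o(k)$. The constants in the construction are very large and have not been optimized.

## Appendix A: Upper Bounds in Theorem 1

We use the inner product $\langle f,g\rangle=\pi^{-d/2}\int f\bar g$ and its norm $\|\cdot\|$. Then $g_c(x)=e^{-|x-c|^2/2}$ has unit norm, and the denominator in (2) is $\|f_\theta\|^2+\tau|\theta|^2$. Let $f=f_\theta$.

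*Bound by the Number of Centers*

By translation, it suffices to bound $f(0)$. Consider the kernel
$$K(x,y)=f(x-y)e^{-|x+y|^2/2}=\sum_{j=1}^k\theta_je^{-|c_j|^2/2}\,e^{-|x|^2+c_j\cdot x}\,e^{-|y|^2-c_j\cdot y}.$$
It defines an operator of rank at most $k$ on $L^2(dx)$. Its trace and squared Hilbert–Schmidt norm are
$$\int K(x,x)\,dx=(\pi/2)^{d/2}f(0),\qquad\iint K^2=(\pi/2)^d\|f\|^2.$$
An operator of rank at most $k$ satisfies $|\operatorname{tr}K|^2\le k\|K\|_{\rm HS}^2$. Hence $f(0)^2\le k\|f\|^2$, which proves (4) and $\Lambda_d(k,\tau)\le k$.

*Bound by the Regularizer*

Let $\tau>0$. The Fourier transform satisfies
$$|\hat f(\xi)|\le(2\pi)^{d/2}\sqrt k\,|\theta|\,e^{-|\xi|^2/2}.$$
Split the inversion integral at $|\xi|^2=2L$. By Cauchy–Schwarz and Plancherel, the inner part is $\lesssim L^{d/4}\|f\|$. The outer part is at most
$$\sqrt k\,|\theta|\,e^{-L/2}(2\pi)^{-d/2}\int e^{-|\xi|^2/4}d\xi\le2^{d/2}\sqrt\tau\,|\theta|.$$
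Since $L\ge1$, it follows that $\Lambda_d(k,\tau)\lesssim L^{d/2}$.

*Bound on the Line*

Erdélyi [5] proved that every linear combination of $k$ real translates of a fixed Gaussian on $\mathbb R$ satisfies $\|f'\|\le C\sqrt k\,\|f\|$, where $C$ depends only on the width. Therefore
$$f(x)^2\le2\int|ff'|\lesssim\sqrt k\,\|f\|^2.$$
Together, the three bounds give all the upper estimates in Theorem 1. ∎

## Appendix B: Lower Bounds in Theorem 1

*From Wave Packets to Leverage*

Let $\tau>0$. Define $\Phi:\mathbb C^k\to L^2$ by $\Phi\theta=\sum_j\theta_jg_{c_j}$, so that $\Phi^*\Phi=G$. The operator $P=\Phi(G+\tau I)^{-1}\Phi^*$ satisfies
$$0\le P\le I,\qquad I-P=(I+\tau^{-1}\Phi\Phi^*)^{-1}.$$
We measure how far a function $f$ is from the model by
$$\delta(f)=\langle(I-P)f,f\rangle^{1/2}=\sup\big\{|\langle f,\phi\rangle|:\ \|\phi\|^2+\tau^{-1}|\Phi^*\phi|^2\le1\big\}.\tag{8}$$

For $z\in\mathbb C^d$, let $E_z(x)=e^{-|x|^2/2+z\cdot x}$. This function depends holomorphically on $z$. Gaussian integration gives
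$$\|E_z\|=e^{|\operatorname{Re}z|^2/2},\qquad|\langle E_z,E_{\mathrm ib}\rangle|=e^{(|\operatorname{Re}z|^2-|\operatorname{Im}z-b|^2)/4}\quad(b\in\mathbb R^d).\tag{9}$$
For real $c$, we have $E_c=e^{|c|^2/2}g_c$.

*Lemma 1:* Let $Z\subset\mathbb C^d$, and suppose that $|\operatorname{Re}z|^2\le\Gamma$ and $\delta(E_z)\le1/4$ for all $z\in Z$. Then
$$\sup_x\ell(x)\ge\frac{e^{-\Gamma}}{4(4\pi)^{d/2}}\operatorname{vol}\{b\in\mathbb R^d:\operatorname{dist}(b,\operatorname{Im}Z)<1\}.$$

*Proof:* Put $Q(b)=\langle PE_{\mathrm ib},E_{\mathrm ib}\rangle$. Let $f_1,\dots,f_k$ be the components of $(G+\tau I)^{-1/2}v$. Then $\ell=\sum_jf_j^2$ and $Q(b)=\sum_j|\langle f_j,E_{\mathrm ib}\rangle|^2$. Plancherel's theorem gives
$$\int Q(b)\,db=2^d\int\ell(x)e^{-|x|^2}dx\le(4\pi)^{d/2}\sup\ell.\tag{10}$$

Now let $z\in Z$ and $|b-\operatorname{Im}z|<1$. Use (9), and apply Cauchy–Schwarz to the forms defined by $P$ and $I-P$:
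$$e^{-1/4}\le|\langle E_z,E_{\mathrm ib}\rangle|\le\|E_z\|\,Q(b)^{1/2}+\delta(E_z).$$
Since $e^{-1/4}>3/4$, this gives $Q(b)\ge e^{-\Gamma}/4$. The claim follows from (10). ∎

*Extrapolation Along One Arc*

Fix a realization of (6), and let
$$\mathcal E(t)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}t}{|s-t|^2}\,|X(s)|^2ds.$$
This function is harmonic in the upper half-plane. Jensen's inequality gives
$$|\operatorname{Re}\gamma(t)|^2\le\mathcal E(t).\tag{11}$$

*Lemma 2:* Suppose that each of $\gamma(t_1),\dots,\gamma(t_N)$ occurs at least $r$ times among the centers, and that $0<\tau\le re^{-6N}$. If $u\in[R,2R]$ and $\mathcal E(u+\mathrm i)\le\Gamma$, then $\delta(E_{\gamma(u+\mathrm i)})\le1/4$.

*Proof:* Take any $\phi$ admissible in (8). Choose a holomorphic function $W$ on the upper half-plane with $|W|=e^{\mathcal E/2}$, and put
$$F(t)=\langle E_{\gamma(t)},\phi\rangle/W(t).$$
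By (9) and (11), $|F|\le1$. A center $c$ that occurs $r$ times satisfies $|\langle g_c,\phi\rangle|^2\le\tau/r$. Using (11) again, we get $|F(t_l)|\le\sqrt{\tau/r}\le e^{-3N}$.

Pass to the unit disc by $\zeta=(t-\mathrm iR)/(t+\mathrm iR)$. The nodes become $\zeta_l=l/(2N)$. Let $\Pi$ be the polynomial of degree less than $N$ that interpolates $F$ at these nodes. On the disc, $|\zeta-\zeta_l|\le3/2$, so Lagrange's formula gives
$$|\Pi|\le e^{-3N}\sum_{l=1}^N\frac{(3N)^{N-1}}{(l-1)!\,(N-l)!}=e^{-3N}\frac{(6N)^{N-1}}{(N-1)!}\le(6e^{-2})^N\le e^{-A/12}.$$
The last step uses $6e^{-2}<e^{-1/12}$ and $N\ge A$.

The function $F-\Pi$ is bounded by $2$ and vanishes at the nodes. By the Schwarz lemma,
$$|F-\Pi|\le2\prod_{l=1}^N|B_l|,\qquad B_l(\zeta)=\frac{\zeta-\zeta_l}{1-\zeta_l\zeta}.$$
At $t=u+\mathrm i$ we have
$$1-|\zeta|^2=\frac{4R}{u^2+(R+1)^2}\ge\frac1{2R},\qquad1-|B_l|^2\ge\frac{1-\zeta_l}{1+\zeta_l}\,(1-|\zeta|^2)\ge\frac1{6R}.$$
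Hence $\prod_l|B_l|\le e^{-N/(12R)}=e^{-A/12}$, and $|F(u+\mathrm i)|\le3e^{-A/12}$. Multiplying by $|W(u+\mathrm i)|\le e^{\Gamma/2}$ gives
$$|\langle E_{\gamma(u+\mathrm i)},\phi\rangle|\le3e^{\Gamma/2-A/12}=3e^{-5/2}<1/4.$$
Take the supremum over $\phi$. ∎

*Properties of the Random Curve*

Define
$$U=\{u\in[R,2R]:\ |u-a_\alpha|\ge2w_\alpha\text{ for all }\alpha\},\qquad Y(u)=\operatorname{Im}\gamma(u+\mathrm i).$$

*Lemma 3:* The following statements hold.

1) $|U|\ge R/2$ and $\int_U\mathbb E\,\mathcal E(u+\mathrm i)\,du\le3dR$.
2) For $u\in[R,2R]$, $\int_R^{2R}\Pr(|Y(u)-Y(u')|\le2)\,du'\lesssim S$.
3) For $u\in[R,2R]$ and $b\in\mathbb R^d$, $\Pr(|Y(u)-b|\le2)\lesssim R^{-d/2}$.

*Proof of 1):* Level $j$ contains at most $2R/2^j$ intervals. The half-widths over all levels therefore sum to at most $2R\sum_j\epsilon_j\le R/8$. These intervals remove a length of at most $R/2$ from $[R,2R]$, while $[3R,5R]$ removes nothing. Thus $|U|\ge R/2$. Including the last interval, $\sum_\alpha w_\alpha\le9R/8$.

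By independence, $\mathbb E|X(s)|^2=d\sum_\alpha w_\alpha\mathbf 1_{\mathcal I_\alpha}(|s|)$. If $|s|\in\mathcal I_\alpha$ and $u\in U$, then $|s-u|\ge w_\alpha$. For such $s$,
$$\int_U\frac{du}{\pi((s-u)^2+1)}\le\frac2{\pi w_\alpha}.$$
The set of these $s$ has length $4w_\alpha$. Consequently,
$$\int_U\mathbb E\,\mathcal E(u+\mathrm i)\,du\le\frac{8d}\pi\sum_\alpha w_\alpha\le3dR.$$

*Proof of 2):* With $\kappa(y)=y/(1+y^2)$, formula (6) gives
$$Y(u)=-\frac1\pi\sum_\alpha\sqrt{w_\alpha}\,\xi_\alpha\int_{\mathcal I_\alpha}\big[\kappa(s-u)-\kappa(s+u)\big]\,ds.\tag{12}$$
Thus $Y(u)$ and its increments are centered Gaussian vectors whose covariances are multiples of the identity. Their variances can be bounded below by keeping one term of (12). A Gaussian vector with covariance $\rho^2I$ falls in any given ball of radius $2$ with probability $\lesssim\rho^{-d}$.

Let $R\le u<u'\le2R$, and suppose that $D=u'-u\ge4$. Choose $j$ with $2^{j+2}\le D<2^{j+3}$. Take an interval $\mathcal I_\alpha$ of level $j$ whose midpoint is nearest to $(u+u')/2$. It lies within distance $2^j$ of that point, and hence inside $[u+1,u'-1]$.

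We have $\kappa(y)\ge1/(2y)$ for $y\ge1$, and $|\kappa'(y)|\le y^{-2}$. For $s\in\mathcal I_\alpha$, it follows that
$$\kappa(s-u)-\kappa(s-u')\ge\frac1{2(s-u)}+\frac1{2(u'-s)}\ge\frac2D,$$
$$|\kappa(s+u)-\kappa(s+u')|\le\frac D{4R^2}\le\frac1{4D}.$$
The coefficient of $\xi_\alpha$ in $Y(u)-Y(u')$ therefore has absolute value at least
$$\frac{\sqrt{w_\alpha}}\pi\cdot\frac{2w_\alpha}D\ge\frac{(2^j\epsilon_j^3)^{1/2}}{4\pi}.$$
Hence $\Pr(|Y(u)-Y(u')|\le2)\lesssim(2^j\epsilon_j^3)^{-d/2}$.

For fixed $u$, the points $u'$ with $2^{j+2}\le|u-u'|<2^{j+3}$ occupy a length of at most $2^{j+3}$. Those with $|u-u'|<4$ occupy a length of at most $8$. Summing over $j$ and using $S\ge1$ proves the claim.

*Proof of 3):* Keep only the interval $[3R,5R]$ in (12). For $y\ge2$ we have $-\kappa'(y)\ge1/(3y^2)$. For $s\in[3R,5R]$, this gives
$$\kappa(s-u)-\kappa(s+u)\ge\kappa(s-R)-\kappa(s+R)\ge\frac1{54R}.$$
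The corresponding coefficient has absolute value at least $\sqrt R/(27\pi)$, which proves the claim. ∎

*Proof (Proposition 1):* Give $\Omega=\{1,\dots,M\}\times U$ the product $\nu$ of counting measure and Lebesgue measure. Then $MR/2\le\nu(\Omega)\le MR$. For $\omega=(l,u)$, let $z(\omega)$ and $\mathcal E(\omega)$ be the values of $\gamma$ and $\mathcal E$ at $u+\mathrm i$ for the $l$th copy. Put $Y(\omega)=\operatorname{Im}z(\omega)$ and
$$\mathcal C=(\nu\otimes\nu)\{(\omega,\omega'):|Y(\omega)-Y(\omega')|\le2\}.$$
Apply Lemma 3, using part 2) for pairs on the same copy and part 3) for pairs on independent copies. We obtain
$$\mathbb E\int_\Omega\mathcal E\,d\nu\le3dMR,\qquad\mathbb E\,\mathcal C\lesssim MRS+(MR)^2R^{-d/2}.$$
By Markov's inequality, with probability at least $1/3$ both random quantities are at most three times their means. Fix such a realization.

The set $\Omega'=\{\omega:\mathcal E(\omega)\le\Gamma\}$ satisfies
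$$\nu(\Omega')\ge\frac{MR}2-\frac{9dMR}{36d}=\frac{MR}4.$$
By (11) and Lemma 2, the set $Z=z(\Omega')$ meets the hypotheses of Lemma 1.

Let $\chi(b)=\nu\{\omega\in\Omega':|Y(\omega)-b|<1\}$, and let $\beta_d$ be the volume of the unit ball. Then $\int\chi=\beta_d\,\nu(\Omega')$ and $\int\chi^2\le\beta_d\,\mathcal C$. Cauchy–Schwarz yields
$$\operatorname{vol}\{\chi>0\}\ge\frac{\beta_d\,\nu(\Omega')^2}{\mathcal C}\gtrsim\min\{MR/S,\ R^{d/2}\}.$$
Every point of $\{\chi>0\}$ is at distance less than $1$ from $\operatorname{Im}Z$. Lemma 1 completes the proof. ∎

*Proof (Theorem 1, Lower Bounds):* First let $0<\tau\le k$. If $\min\{k,L\}<8A$, the claimed lower bounds in 1)–3) are at most a constant depending on $d$. It then suffices to put all centers at $x$, which gives $\ell(x)=k/(k+\tau)\ge1/2$.

Otherwise, let $R$ be the largest power of two not exceeding $\min\{k,L\}/(8A)$. Then $N=AR\le k$. Choose
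$$M=\min\{\lfloor k/N\rfloor,\ R^d\},\qquad r=\lfloor k/(MN)\rfloor\ge\frac k{2MN}.$$
Since $L\ge8AR$ and $2A\ge d+1+\log(2eA)$,
$$\frac\tau r\le2MNe^{1-L}\le2eA\,R^{d+1}e^{-8AR}\le e^{-6AR}.$$
Thus Proposition 1 applies. We have $MR\ge\min\{k/(2A),R^{d+1}\}$, and (7) shows that $S\lesssim R^{1+d/2}$. Therefore
$$\Lambda_d(k,\tau)\gtrsim\min\{k/S,\ R^{d/2}\},\qquad R\asymp\min\{k,L\}.$$
Substituting the three cases of (7) proves the lower bounds in 1)–3).

For $\tau=0$, use $\Lambda_d(k,0)\ge\Lambda_d(k,ke^{-k})$. The inequality $\Lambda_d\ge\Lambda_3$ for $d\ge3$ then gives the absolute constant $C_0$ in 4).

Finally, let $d=k-2\ge1$, and let $e_0,\dots,e_d$ be the unit vertices of a regular simplex centered at the origin. Use the centers $0,\eta e_0,\dots,\eta e_d$. Since $\sum_je_j=0$ and $\sum_je_je_j^T=(d+1)I/d$,
$$\frac{2d}{\eta^2}\Big(\frac1{d+1}\sum_jE_{\eta e_j}-E_0\Big)\longrightarrow|x|^2E_0\qquad(\eta\to0),$$
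both in $L^2$ and pointwise. The model therefore approximates $f=(1+d/2-|x|^2)E_0$. Under the density $\pi^{-d/2}e^{-|x|^2}$, the mean and the variance of $|x|^2$ both equal $d/2$. Hence $f(0)^2/\|f\|^2=1+d/2=k/2$. Monotonicity in $d$ covers all $d\ge k-2$. ∎

## Appendix C: Proof of Theorem 2

Let $\psi(x)=(H_\lambda^{-1})^{1/2}v(x)$, and let $\Delta$ be the difference of its two window averages. Then $\hat D^2_\lambda=|\Delta|^2$. The map $\psi$ is continuous and vanishes at infinity. By (3),
$$\ell(x)/V\le|\psi(x)|^2\le\rho^2,\qquad\rho^2:=2\Lambda/V.$$

*Proof [Theorem 2 1)]:* We always have $|\Delta|\le2\rho$, and replacing one sample of $Z_q$ moves $\Delta$ by at most $2\rho/m$. Thus $|\Delta|^2$ changes by at most $8\rho^2/m=16\Lambda/(Vm)$.

Conversely, put all of $Z_q$ at a point $x_0$ and send $Z_p$ to infinity. Sending one sample of $Z_q$ to infinity as well changes the statistic, in the limit, by
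$$|\psi(x_0)|^2\big(1-(1-1/m)^2\big)\ge\frac{\ell(x_0)}{Vm}.$$
Take the supremum over $x_0$ and the centers. The argument for $Z_p$ is the same. ∎

*Proof [Theorem 2 2)]:* For a common pdf, independence gives $\mathbb E|\Delta|^2\le\rho^2s_{n,m}$. The bounded difference constants of $|\Delta|$ are $2\rho/n$ and $2\rho/m$, and their squares sum to $4\rho^2s_{n,m}$. McDiarmid's inequality [15] gives
$$\Pr\big(|\Delta|>\rho\sqrt{s_{n,m}}\,(1+t)\big)\le e^{-t^2/2}.$$
Choose $t=\sqrt{2\log(1/\mu)}$. ∎

*Proof [Theorem 2 3)]:* The upper bound follows from (5) and $\hat D^2_\lambda\le4\rho^2$.

For the lower bound, assume by symmetry that $m\le n$. Take a pdf with half of its mass in a small ball around $x_0$ and half in a small distant ball. Let $\hat a$ and $\hat b$ be the fractions of $Z_p$ and $Z_q$ that fall in the first ball. As the balls shrink and the second recedes, $\hat D^2_\lambda$ tends uniformly to $|\psi(x_0)|^2(\hat a-\hat b)^2$.

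The variable $2m(\hat b-1/2)$ is a sum of $m$ independent random signs. Put
$$j=\min\{m,\lfloor\log_{11}(1/\mu)\rfloor\}\ge1,$$
and divide the signs into $j$ blocks, each of size at least $m/(2j)$. A block of size $l$ has a sum with second moment $l$ and fourth moment at most $3l^2$. By the Paley–Zygmund inequality and symmetry, this sum is at least $\sqrt l/2$ with probability at least $3/32>1/11$. Hence
$$\Pr\Big(\hat b-\tfrac12\ge\sqrt{j/(32m)}\Big)>11^{-j}\ge\mu.$$

The variables $\hat a$ and $\hat b$ are independent and symmetric about $1/2$. Adding the contributions of the two tails of $\hat b$ gives
$$\Pr\Big((\hat a-\hat b)^2\ge\frac j{32m}\Big)>\mu.$$
Passing to the limit, and then taking the supremum over $x_0$ and the centers, we obtain $T^*_\mu\ge\Lambda j/(32Vm)$. Finally, $j/m$ is at least an absolute multiple of $\min\{1,s_{n,m}\log(1/\mu)\}$. ∎
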